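# On Private Synthetic Data for Arbitrary Statistics: A Linear-Sample Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Private synthetic data usually comes with guarantees for linear queries, whereas analysts run arbitrary procedures on it. We ask how many records from a domain of size $N$ are needed to reproduce, to accuracy $\alpha$, the sampling distributions of $k$ arbitrary statistics of $m$ records. Earlier bounds that are logarithmic in $k$ grow as $m^2$ under pure differential privacy and as $m^{3/2}$ under approximate differential privacy. We show that, in the high-dimensional regime, the answer under pure $\varepsilon$-differential privacy is $\Theta(m\log N\log k/(\varepsilon\alpha^2))$. The upper bound comes from a single exponential mechanism that controls a class-restricted KL divergence. A localization argument then removes all dependence on the output dimension. For every fixed $J$, any $m$-sample estimator with values in any metric space can be made purely private with $\widetilde O((m\log N)^{1+1/J}/\varepsilon)$ records, at a cost of a factor $O(2^J)$ in error. The results concern sample complexity, and the mechanisms are not computationally efficient.

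## 1 Introduction

A data holder who cannot share individual records may publish synthetic ones. *Differential privacy* (DP) [1] limits what such a release may reveal, and the theory of private query release describes what it can preserve. That theory mostly concerns linear queries, which are averages of a function of one record. For these, the sample size need only be logarithmic in the number $k$ of queries and the size $N$ of the domain [2, 3, 4]. The optimal high-dimensional rate is known under approximate DP [3, 5]. It is also known under pure DP, since Fitzsimons [6] proved a conjecture of Nikolov and Ullman [7].

Analysts, however, fit models, select variables and run tests. Each such procedure is a statistic $T(x_1,\dots,x_m)$ of a whole sample. Synthetic data is faithful to $T$ if $T$ has nearly the same distribution on $m$ synthetic records as on $m$ real ones. The general tool here is sample-and-aggregate [8, 9], which cuts the data into blocks of size $m$ and treats each block as one private unit. Feldman and Steinke [10, Section 5.2] combine it with private multiplicative weights over the universe of all blocks. To our knowledge, this reduction gives the best available bounds for many arbitrary statistics. It leaves three problems.

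First, the sample size is superlinear in $m$ (cf. Table 1). Adding noise to each statistic separately keeps it linear, but costs a factor of order $k$, or $\sqrt k$ under approximate DP. Second, a better aggregator cannot repair the loss under pure DP, because protecting whole blocks forces a quadratic dependence on $m$. Third, for an estimator with values in a high-dimensional space, the usual aggregators pay polynomially in the dimension.

**Table 1:** Records needed to reproduce $k$ binary statistics of $m$ records, with constant confidence, in the regime of Corollary 6.1.

| Method | Privacy | Sample size |
|---|---|---|
| Multiplicative weights on blocks [3, 10] | $(\varepsilon,\delta)$ | $O\big(m^{3/2}\sqrt{\log N\log(1/\delta)}\,\log k/(\varepsilon\alpha^2)\big)$ |
| The mechanism of [6] on blocks | $\varepsilon$ | $O\big(m^{2}\log N\log k/(\varepsilon\alpha^2)\big)$ |
| This work | $\varepsilon$ | $\Theta\big(m\log N\log k/(\varepsilon\alpha^2)\big)$ |

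In this work, we show that a linear dependence on $m$ and a logarithmic dependence on $k$ can be had together, with no assumption on the statistics. Our contributions are as follows.

- In Section 3, we show that every purely private mechanism that protects whole blocks needs a quadratic number of records (cf. Proposition 3.1).
- In Section 4, we construct a private model of the entire $m$-sample that no pre-specified auditor can improve by much (cf. Theorem 4.1). This bounds a restricted KL divergence (cf. Theorem 4.2) and gives synthetic data at the linear rate (cf. Theorem 4.3). Estimators in $\ell_p$ then have an overhead that is logarithmic in their dimension (cf. Corollary 4.1).
- In Section 5, we use local auditors to privatize estimators in arbitrary metric spaces with a nearly linear number of records (cf. Theorem 5.1).
- In Section 6, we prove a lower bound that matches Theorem 4.3 in $m$, $N$, $k$, $\varepsilon$ and $\alpha$ (cf. Theorem 6.1).

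## 2 Preliminaries

**Notations and Setup.** Let $\mathcal X$ be a domain of size $N\ge2$, and let $\Omega=\mathcal X^m$. We write $\Delta(\Omega)$ for the set of distributions on $\Omega$. Logarithms are natural unless a base is shown. Two datasets $D,D'\in\mathcal X^n$ are *neighbors* if they differ in one record. A mechanism $\mathsf M$ is *$\varepsilon$-DP* if $\Pr[\mathsf M(D)\in E]\le e^\varepsilon\Pr[\mathsf M(D')\in E]$ for all neighbors and all events $E$. Throughout, $\varepsilon\in(0,1]$ and $\alpha,\beta\in(0,1)$.

A *statistic* is any function on $\Omega$. For a family $\mathcal T=\{T_1,\dots,T_k\}$ of real-valued statistics, define the pseudometric

$$
d_{\mathcal T}(R,R')\triangleq\max_{j\le k}\ \sup_{c\in\mathbb R}\ \big|R(T_j\le c)-R'(T_j\le c)\big|,\qquad R,R'\in\Delta(\Omega).
$$

**Definition 2.1 (Simulation).** A mechanism *$(\alpha,\beta)$-simulates* $\mathcal T$ if the following holds for every distribution $P$ on $\mathcal X$. On input $D\sim P^{\otimes n}$, it outputs $R\in\Delta(\Omega)$ such that $d_{\mathcal T}(R,P^{\otimes m})\le\alpha$ with probability at least $1-\beta$.

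The output is a generator, so any number of synthetic samples can be drawn from it at no further privacy cost. The family $\mathcal T$ is fixed before the mechanism runs.

We write $\mu_D\in\Delta(\Omega)$ for the law of $m$ records drawn from $D$ in random order without replacement. In the upper bounds of Sections 4 and 5 we assume $\varepsilon n\ge2m$, and we set

$$
L\triangleq\log(\varepsilon nN)>1,\qquad \kappa\triangleq\frac{\varepsilon n}{4mL}.
$$

**Background on Restricted KL Divergence.** The Donsker–Varadhan formula writes $\mathrm D_{\rm KL}(\mu\|R)$ as the supremum of $\mathbb E_\mu[g]-\log\mathbb E_R[e^g]$ over all functions $g$. We restrict $g$ to the multiples of a given family.

**Definition 2.2.** For a family $\mathcal F$ of real functions on $\Omega$, let

$$
\mathrm D^{\mathcal F}_{\rm KL}(\mu\|R)\triangleq\sup_{f\in\mathcal F,\ t\in\mathbb R}\Big\{t\,\mathbb E_\mu[f]-\log\mathbb E_R\big[e^{tf}\big]\Big\}.
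$$

This is the KL case of the $f$-domain discrepancy of Wang and Mao [11, Definition 4.1], with a general family in place of their class of losses. It builds on the variational formulas of [12, 13]. The free scale $t$ gives the following change-of-measure inequality (cf. [11, Lemma 4.1]).

**Lemma 2.1.** *Suppose that $R$ has full support and $\mathrm D^{\mathcal F}_{\rm KL}(\mu\|R)\le\rho$. Then, for every $f\in\mathcal F$,*

$$
\pm\,\mathbb E_\mu[f]\le\inf_{t>0}\frac{\rho+\log\mathbb E_R[e^{\pm tf}]}{t}.
$$

*If $f$ takes values in $[0,1]$, then $|\mathbb E_\mu f-\mathbb E_Rf|\le\sqrt{\rho/2}$ and $|\sqrt{\mathbb E_\mu f}-\sqrt{\mathbb E_Rf}|\le\sqrt\rho$.*

## 3 Warm-Up: The Limit of the Block Reduction

Split $D$ into $b=\lfloor n/m\rfloor$ blocks. A statistic is a function of one block, so its average over the blocks is a linear query on a universe of size $N^m$. The bound of [6] then asks for $b$ of order $m\log N\log k/(\varepsilon\alpha^2)$, which gives the second row of Table 1.

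Call a mechanism *block-private* if it is an $\varepsilon$-DP function of the $b$ blocks, where neighboring inputs may differ in an entire block. This covers every use of sample-and-aggregate with disjoint blocks of size $m$ and a purely private aggregator.

**Proposition 3.1.** *Let $N,k\ge2^{16}$ and $m\ge256$ satisfy $m\log k\log N\le\min\{\sqrt N,\sqrt k\}$. There is a family of $k$ statistics such that any block-private mechanism that $(1/4,1/3)$-simulates it needs*

$$
n\ge c\,\frac{m^2\log N\log k}{\varepsilon},
$$

*where $c>0$ is an absolute constant.*

**Remark 3.1.** The reduction pays for $m$ twice: there are only $n/m$ blocks, and each carries $m\log N$ nats. Yet one person changes only one coordinate of one block. An arbitrary statistic can still jump across its whole range when that coordinate changes, so smoothness of the statistics cannot help. We will impose smoothness on the *model*.

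## 4 New Likelihood-Based Theory of Private Simulation

Let $\gamma=1/(\varepsilon n)$. Let $K$ be the channel on $\Omega$ that replaces each coordinate, independently with probability $\gamma$, by a uniform element of $\mathcal X$.

**Definition 4.1 (Smooth models).** The set of smooth models is $\mathcal C\triangleq\{\nu K:\nu\in\Delta(\Omega)\}$. The score of $R\in\mathcal C$ on a dataset $D$ is

$$
\ell_D(R)\triangleq\mathbb E_{S\sim\mu_DK}\big[\log R(S)\big].
$$

For $Q\in\Delta(\Omega)$ with full support, let $\Pi(Q)\triangleq\arg\min_{R\in\mathcal C}\mathrm D_{\rm KL}(R\|Q)$.

The set $\mathcal C$ is compact and convex, and it contains the uniform distribution. The projection $\Pi$ does not depend on the data.

**Lemma 4.1.** *The following statements hold.*

1. *For all $R\in\mathcal C$ and $s\in\Omega$, we have $R(s)\ge e^{-mL}$.*
2. *For all $R\in\mathcal C$ and all neighbors $D,D'$, we have $|\ell_D(R)-\ell_{D'}(R)|\le mL/n$.*
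3. *For all $D$ and all $Q$ with full support, we have $\ell_D(\Pi(Q))\ge\mathbb E_{\mu_DK}[\log Q]$.*

The second item saves a factor of $m$: the range of $\log R$ can be of order $mL$, but one coordinate moves it by at most $L$. The third item says that we may update a model with an arbitrarily rough statistic and then restore smoothness, without losing likelihood on any dataset.

**Definition 4.2 (Auditor).** An auditor consists of a finite set $\mathcal A$ of actions and, for each $R\in\mathcal C$, a probability vector $w(\cdot\mid R)$ on $\mathcal A$ and proposals $Q_{a,R}\in\Delta(\Omega)$ for $a\in\mathcal A$. None of these depends on the data. The gain of action $a$ at $R$ is

$$
G_D(a,R)\triangleq\mathbb E_{S\sim\mu_D}\left[\log\frac{R(S)+Q_{a,R}(S)}{2R(S)}\right].
$$

Given an auditor, we attach a model $R_\sigma$ and a weight $\pi_0(\sigma)$ to every finite sequence $\sigma$ of actions. For the empty sequence, $R_\emptyset$ is uniform and $\pi_0(\emptyset)=1$. Appending an action $a$ gives

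$$
R_{\sigma a}=\Pi\Big(\tfrac12R_\sigma+\tfrac12Q_{a,R_\sigma}\Big),\qquad \pi_0(\sigma a)=\tfrac12\,\pi_0(\sigma)\,w(a\mid R_\sigma).
$$

Our mechanism draws one sequence from

$$
\pi_D(\sigma)\ \propto\ \pi_0(\sigma)\exp\big(2\kappa\,\ell_D(R_\sigma)\big)\tag{1}
$$

and releases $R=R_\sigma$. This is an exponential mechanism [14] on a countable set.

**Theorem 4.1.** *For every auditor, the mechanism in Eq. (1) is $\varepsilon$-DP. Moreover, for every dataset $D$, its output satisfies*

$$
\mathbb E_R\left[\sum_{a\in\mathcal A}w(a\mid R)\,e^{\kappa G_D(a,R)}\right]\le3.\tag{2}
$$

**Remark 4.1.** The usual utility bound for the exponential mechanism compares its output with the global optimum, and pays for the description length of that optimum. Eq. (2) compares the output only with its one-step extensions, and pays for one action. The sequence may be very long, but only its endpoint is scored, so no composition over the steps is needed.

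To control the restricted divergence, the auditor proposes exponential tilts of $R$. Although Definition 2.2 ranges over all scales, one tilt for each sign is enough.

**Lemma 4.2.** *Let $R$ have full support, let $f:\Omega\to\mathbb R$, and let $\rho>0$. There is a distribution $Q$ with full support, depending only on $(R,f,\rho)$, such that for every $\mu\in\Delta(\Omega)$,*

$$
\mathbb E_\mu\Big[\log\frac QR\Big]\le\rho\quad\Longrightarrow\quad\sup_{t\ge0}\Big\{t\,\mathbb E_\mu[f]-\log\mathbb E_R[e^{tf}]\Big\}\le\rho.
$$

In the resulting bound, the test functions may be unbounded and may depend on the released model.

**Theorem 4.2.** *Fix any rule that assigns to each $R\in\mathcal C$ a family $\mathcal F_R$ of $k$ real functions on $\Omega$. There is an $\varepsilon$-DP mechanism such that, for every dataset $D$, its output $R$ satisfies with probability at least $1-\beta$*

$$
\mathrm D^{\mathcal F_R}_{\rm KL}(\mu_D\|R)\le\frac{8mL}{\varepsilon n}\log\frac{6k}{\beta}.
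$$

**Remark 4.2.** Lemma 2.1 turns this into error bars that can be computed from $R$ alone. For $m=1$ and $\varepsilon n\le N^{O(1)}$, it recovers the square-root rate of [6]. Its last inequality is a relative-error guarantee of the kind studied in [15], and it holds here for every $m$.

Taking $\mathcal F_R$ to be threshold events at the quantiles of $R$ gives our first main result.

**Theorem 4.3.** *Let $\mathcal T$ be any family of $k$ real-valued statistics on $\mathcal X^m$. If*

$$
n\ge\frac{144\,mL}{\varepsilon\alpha^2}\log\frac{168k}{\alpha\beta},\tag{3}
$$

*then some $\varepsilon$-DP mechanism $(\alpha,\beta)$-simulates $\mathcal T$. Its output has the form $\widehat P^{\otimes m}$ for a distribution $\widehat P$ on $\mathcal X$.*

The synthetic records can thus be drawn independently. Applying the theorem to the coordinates of a vector-valued estimator gives the following.

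**Corollary 4.1.** *Let $T:\mathcal X^m\to\mathbb R^k$ be arbitrary, and suppose that Eq. (3) holds with $\alpha=1/10$. There is an $\varepsilon$-DP estimator $\hat\theta$ such that, for every $P$ and for $D\sim P^{\otimes n}$, the following holds with probability at least $1-\beta$. For all $p\in[1,\infty]$, $\theta\in\mathbb R^k$ and $r\ge0$,*

$$
P^{\otimes m}\big(\|T-\theta\|_p\le r\big)\ge\tfrac9{10}\quad\Longrightarrow\quad\|\hat\theta-\theta\|_p\le4^{1/p}r.
$$

**Remark 4.3.** The overhead $n/m$ is $O(L\log(2k/\beta)/\varepsilon)$. No smoothness, robustness or asymptotic normality of $T$ is assumed, and the mechanism does not know $p$, $\theta$ or $r$.

## 5 Dimension-Free Bounds via Localization

An estimator may output a clustering, a function or a graph, with error measured in some metric. Its range has at most $N^m$ points and therefore embeds in $\ell_\infty^k$ with $k=N^m$. Corollary 4.1 then gives a quadratic bound again.

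To do better, we let the current model choose where to test. The auditor draws a synthetic sample $s\sim R$ and proposes to condition $R$ on a ball around $T(s)$. By Eq. (2), the cost of guessing a good center is the logarithm of the inverse mass that $R$ already places near the truth. This local quantity replaces $\log k$.

**Theorem 5.1.** *For $j=1,\dots,k$, let $T_j$ be any map from $\mathcal X^m$ to a metric space $(\mathcal M_j,d_j)$. Let $J\ge1$ be an integer, and suppose that*

$$
n\ge\frac{25\,mL}{\varepsilon}\left((2mL)^{1/J}+\log_2\frac{3kJ}{\beta}\right).\tag{4}
$$

*There is an $\varepsilon$-DP mechanism with outputs $\hat\theta_j\in\mathcal M_j$ such that, for every dataset $D$, the following holds with probability at least $1-\beta$. For all $j$, all $\theta\in\mathcal M_j$ and all $r\ge0$,*

$$
\mu_D\big(d_j(T_j,\theta)\le r\big)\ge\tfrac34\quad\Longrightarrow\quad d_j(\hat\theta_j,\theta)\le3\,(2^{J+1}-1)\,r.
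$$

**Corollary 5.1.** *Under Eq. (4), let $D\sim P^{\otimes n}$, and suppose that $P^{\otimes m}(d_j(T_j,\theta_j)\le r_j)\ge9/10$ for each $j$. Then, with probability at least $1-2\beta$, we have $d_j(\hat\theta_j,\theta_j)\le6\cdot2^Jr_j$ for all $j$.*

**Remark 5.1.** No dimension or covering number of $\mathcal M_j$ appears. For fixed $J$, $k$ and $\beta$, the error grows by a constant factor and $n=\widetilde O((m\log N)^{1+1/J}/\varepsilon)$. By comparison, an exponential mechanism over the range of $T$, applied to blocks, uses order $m^2\log N/\varepsilon$ records. With $J=\lceil\sqrt{\log_2(2mL)}\rceil$, the error factor and the term $(2mL)^{1/J}$ are both $2^{O(\sqrt{\log(2mL)})}$. We do not know whether this trade-off is necessary in general metric spaces.

## 6 Lower Bounds

**Theorem 6.1.** *Let $N,k\ge2^{16}$ and $\alpha\le1/16$ satisfy $\alpha^{-2}\log k\log N\le\min\{\sqrt N,\sqrt k\}$. For every $m\ge1$, there is a family of $k$ binary statistics on $\mathcal X^m$ such that any $\varepsilon$-DP mechanism that $(\alpha,1/3)$-simulates it needs*

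$$
n\ge c\,\frac{m\log N\log k}{\varepsilon\alpha^2},
$$

*where $c>0$ is an absolute constant.*

The proof dilutes the packing argument for linear queries [16, 17] by a factor of $m$. Together with Theorem 4.3, it determines the sample complexity.

**Corollary 6.1.** *Assume the conditions of Theorem 6.1 and $m\le N$. The least $n$ for which every family of $k$ real-valued statistics on $\mathcal X^m$ can be $(\alpha,1/3)$-simulated under $\varepsilon$-DP is*

$$
\Theta\left(\frac{m\log N\log k}{\varepsilon\alpha^2}\right).
$$

For a single estimator, the exponent $1+1/J$ in Remark 5.1 cannot be brought below one, whatever loss in error is allowed.

**Proposition 6.1.** *Let $m\ge3$. There is a metric-valued statistic $T$ with the following property. Suppose that an $\varepsilon$-DP estimator satisfies $d(\hat\theta,\theta)\le Cr$ with probability at least $2/3$ whenever $P^{\otimes m}(d(T,\theta)\le r)\ge9/10$, for some finite $C$. Then $n\ge\frac m{9\varepsilon}\log\frac{N-1}3$.*

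## 7 Other Related Works

**Private Release Beyond Linear Queries.** Boosting for queries [18] handles arbitrary low-sensitivity queries under approximate DP, with error of order at least $\sqrt n$ times the sensitivity. The quantity $\mathbb E_{\mu_D}[f]$ has sensitivity $m/n$ for $f$ with values in $[0,1]$, so this route is also quadratic in $m$. Ullman [19] extends private multiplicative weights to convex minimization queries. Transformations from robustness to privacy [20] start from a robust estimator and depend on the output dimension. The mechanism of [10] answers adaptively chosen statistics, which ours does not. Table 1 compares the methods on fixed families.

**Techniques.** Using the KL divergence as a potential for exponential tilts is standard in private multiplicative weights [3, 4]. Fitzsimons [6] obtains pure privacy by reweighting entire multiplicative-weights transcripts with a likelihood envelope. This is the closest antecedent of Eq. (1), although the weights and the analysis differ. Zou [21] gives an efficient pure mechanism for linear queries with a square-root rate. Privacy of posterior sampling under a bounded log-likelihood appears in [22]. Lemma 4.1(3) is an instance of Csiszár's Pythagorean inequality [23], and KL projections were used in private multiplicative weights in [24].

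Averaging two densities to bound a log-ratio from below is a classical device [25]. Tests that inspect the model are familiar from outcome indistinguishability [26]. The decoder in Theorem 5.1 is the metric median used in [8, 27], and our doubly exponential mass thresholds resemble those in Indyk's nearest-neighbor structure [28].

## 8 Conclusion and Future Work

We determined the high-dimensional sample complexity of purely private synthetic data for arbitrary statistics of $m$ records. It equals $m$ times the sample complexity for linear queries. The same mechanism privatizes estimators in arbitrary metric spaces with nearly linear sample size. Several questions remain. Under approximate DP, one may hope to replace $\log N$ by $\sqrt{\log N\log(1/\delta)}$ while keeping the linear dependence on $m$. We also leave open adaptively chosen statistics, the removal of the exponent $1/J$, and efficient implementations for structured families.

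---

# Appendices

Appendix A lists the notation. Appendix B contains three auxiliary lemmas, and Appendix C proves the results of the main text in order.

## A Summary of Notations

| Notation | Definition |
|---|---|
| $N,\ n,\ m,\ k$ | domain size, dataset size, records per statistic, number of statistics |
| $\Omega,\ \mu_D$ | $\mathcal X^m$, and the law of $m$ records drawn from $D$ without replacement |
| $b,\ \gamma,\ L,\ \kappa$ | $\lfloor n/m\rfloor$, $1/(\varepsilon n)$, $\log(\varepsilon nN)$, $\varepsilon n/(4mL)$ |
| $K,\ \mathcal C,\ \Pi$ | noise channel, its image, and KL projection onto the image |
| $\ell_D(R)$ | $\mathbb E_{\mu_DK}[\log R]$ |
| $G_D(a,R)$ | $\mathbb E_{\mu_D}[\log((R+Q_{a,R})/(2R))]$ |

## B Some Technical Lemmas

The first lemma is Hoeffding's argument for U-statistics [29].

**Lemma B.1.** *Let $D\sim P^{\otimes n}$.*

1. *For $A\subseteq\Omega$ and $u>0$, we have $\Pr[\mu_D(A)\le P^{\otimes m}(A)-u]\le e^{-2bu^2}$.*
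2. *For a real statistic $T$, the variable $Z=\sup_c|\mu_D(T\le c)-P^{\otimes m}(T\le c)|$ satisfies $\mathbb E[e^{bZ^2}]\le3$.*

*Proof.* For a permutation $\omega$ of the records, let $\hat\mu_\omega$ be the empirical distribution of the first $b$ consecutive blocks of the permuted dataset. These blocks are independent with law $P^{\otimes m}$, and $\mu_D$ is the average of $\hat\mu_\omega$ over all $\omega$.

Jensen's inequality and Hoeffding's lemma give $\mathbb E\exp\big(t(P^{\otimes m}(A)-\mu_D(A))\big)\le e^{t^2/(8b)}$. The first item follows from Markov's inequality with $t=4bu$.

For the second item, define $Z_\omega$ with $\hat\mu_\omega$ in place of $\mu_D$. The Dvoretzky–Kiefer–Wolfowitz inequality [30] states that $\Pr[Z_\omega>u]\le2e^{-2bu^2}$ for all $u>0$. Hence $\mathbb E[e^{bZ_\omega^2}]\le1+\int_1^\infty2y^{-2}\,dy=3$. Since $Z$ is at most the average of the $Z_\omega$, Jensen's inequality finishes the proof. ∎

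For the next two lemmas, fix an element $\bot\in\mathcal X$.

**Lemma B.2.** *Let $N,k\ge2^{16}$, and let $h\ge1$ be an integer with $h\log k\log N\le\min\{\sqrt N,\sqrt k\}$. There are functions $f_1,\dots,f_k:\mathcal X\to\{0,1\}$ and a set $V$ of distributions on $\mathcal X\setminus\{\bot\}$ such that*

$$
\log\frac{|V|}3\ge\frac{h\log k\log N}{256},
$$

*and for any distinct $P,P'\in V$, some $j$ satisfies $\mathbb E_Pf_j-\mathbb E_{P'}f_j\ge1/(4\sqrt h)$.*

*Proof.* Let $r=\lfloor\frac18\log_2k\rfloor$, $d=rh$ and $M=\lfloor\sqrt N\rfloor$. Then $r\ge2$ and $\frac1{16}\log k\le r\le\frac12\log k$. It follows that $dM\le N/2$, so we may identify $[d]\times[M]$ with a subset of $\mathcal X\setminus\{\bot\}$.

At most $2^dM^{d/2}$ words of $[M]^d$ lie at Hamming distance less than $d/2$ from a given word. A greedy choice therefore gives a code with distance at least $d/2$ and size at least $(\sqrt M/2)^d$. Since $M\ge256$ and $d\ge2$, this size is at least $3M^{d/4}$. To each codeword $v$ associate the uniform distribution on $\{(i,v_i):i\in[d]\}$, and let $V$ be the set of these distributions. The size bound follows from $\log M\ge\frac14\log N$.

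Let $f$ be a uniformly random Boolean function, and fix distinct $P,P'\in V$. Then $2d(\mathbb E_Pf-\mathbb E_{P'}f)$ is a sum of at least $d=rh$ independent uniform signs. Split them into $r$ groups of size at least $h$. The sum $Y$ of a group satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$, so the Paley–Zygmund inequality and symmetry give $\Pr[Y\ge\sqrt h/2]\ge3/32>1/16$. With probability at least $16^{-r}\ge k^{-1/2}$ this happens in every group, and then $\mathbb E_Pf-\mathbb E_{P'}f\ge1/(4\sqrt h)$.

Now draw $k$ such functions independently. They all fail for a given ordered pair with probability at most $e^{-\sqrt k}$. There are at most $M^{2d}\le N^d\le e^{\sqrt k/2}$ ordered pairs, so some choice of functions works for all of them. ∎

**Lemma B.3.** *Let $V$ be a set of distributions with $P(\bot)\ge1-\tau$ for each $P\in V$. Let $\mathsf M$ be $\varepsilon$-DP, and let $(E_P)_{P\in V}$ be disjoint events with $\Pr_{D\sim P^{\otimes n}}[\mathsf M(D)\in E_P]\ge2/3$. Then $3\varepsilon\tau n\ge\log(|V|/3)$.*

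*Proof.* By Markov's inequality, $D\sim P^{\otimes n}$ has at most $3\tau n$ records different from $\bot$ with probability at least $2/3$. Hence some dataset $D_P$ with this property has $\Pr[\mathsf M(D_P)\in E_P]\ge1/3$. Changing these records one at a time gives $\Pr[\mathsf M(\bot,\dots,\bot)\in E_P]\ge\frac13e^{-3\varepsilon\tau n}$. Sum over $P\in V$. ∎

## C Omitted Proofs

### C.1 Proof of Lemma 2.1

The first claim is a rearrangement of Definition 2.2. For the second, write $p=\mathbb E_\mu f$ and $q=\mathbb E_Rf$. If $q\in\{0,1\}$, then $f$ is constant and $p=q$. Otherwise, convexity gives $\mathbb E_R[e^{tf}]\le1-q+qe^t$, so

$$
\rho\ge\sup_t\big\{tp-\log(1-q+qe^t)\big\}=\mathrm D_{\rm KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big).
$$

The right side is at least $2(p-q)^2$ by Pinsker's inequality. It is also at least $(\sqrt p-\sqrt q)^2$, because $\mathrm D_{\rm KL}(P\|Q)\ge\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. ∎

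### C.2 Proof of Proposition 3.1

Apply Lemma B.2 with $h=\lfloor m/256\rfloor\ge m/512$, and let $T_j(s)=\frac1m\sum_if_j(s_i)$. For distinct $P,P'\in V$, some $T_j$ has means that differ by at least $4/\sqrt m$, and its variance is at most $1/(4m)$ under both. Chebyshev's inequality at the midpoint gives $d_{\mathcal T}(P^{\otimes m},P'^{\otimes m})\ge7/8$. The events $E_P=\{R:d_{\mathcal T}(R,P^{\otimes m})\le1/4\}$ are therefore disjoint.

Any two inputs differ in at most $b$ blocks. So, on any fixed input, each $E_P$ has probability at least $\frac23e^{-\varepsilon b}$. Summing over $P$ gives $\varepsilon b\ge\log(2|V|/3)\ge h\log k\log N/256$. The claim follows from $n\ge mb$. ∎

### C.3 Proof of Lemma 4.1

We have $K(z,s)=\prod_{i=1}^mK_1(z_i,s_i)$, where $K_1(x,y)=(1-\gamma)\mathbf 1\{x=y\}+\gamma/N$. Every entry of $K_1$ lies in $[e^{-L},1]$. This proves the first item. It also shows that $K(z,s)\le e^LK(z,s')$ whenever $s$ and $s'$ differ in one coordinate. Averaging over $z$, we get for such $s,s'$ and every $R\in\mathcal C$,

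$$
|\log R(s)-\log R(s')|\le L.\tag{5}
$$

For the second item, couple $S\sim\mu_DK$ and $S'\sim\mu_{D'}K$ by using the same indices and the same noise. Then $S=S'$ unless the changed index is selected, which has probability $m/n$. In that case they differ in at most one coordinate, because sampling is without replacement. Now apply Eq. (5).

For the third item, let $R=\Pi(Q)$. The minimizer exists and is unique, since the objective is continuous and strictly convex on the compact convex set $\mathcal C$. By the first item, the objective is differentiable at $R$. First-order optimality gives $\sum_s(\nu(s)-R(s))\log\frac{R(s)}{Q(s)}\ge0$ for every $\nu\in\mathcal C$. Hence $\mathbb E_\nu[\log(R/Q)]\ge\mathrm D_{\rm KL}(R\|Q)\ge0$. Take $\nu=\mu_DK$, which belongs to $\mathcal C$. ∎

### C.4 Proof of Theorem 4.1

The sequences of length $i$ have total weight $2^{-i}$ under $\pi_0$, and $\ell_D$ takes values in $[-mL,0]$. So Eq. (1) defines a probability distribution.

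*Privacy.* Neither $R_\sigma$ nor $\pi_0(\sigma)$ depends on the data. By Lemma 4.1(2), passing to a neighboring dataset changes each exponent in Eq. (1) by at most $2\kappa mL/n=\varepsilon/2$. Each weight, and hence also the normalizing constant, changes by a factor of at most $e^{\varepsilon/2}$. Thus $\pi_D(\sigma)\le e^\varepsilon\pi_{D'}(\sigma)$ for all $\sigma$.

*One-step extensions.* For every sequence $\sigma$ and action $a$,

$$
\pi_D(\sigma a)=\tfrac12\,\pi_D(\sigma)\,w(a\mid R_\sigma)\,e^{2\kappa(\ell_D(R_{\sigma a})-\ell_D(R_\sigma))}.
$$

The map $(\sigma,a)\mapsto\sigma a$ is injective, so the left sides sum to at most one. Therefore

$$
\mathbb E_{\sigma\sim\pi_D}\left[\sum_aw(a\mid R_\sigma)\,e^{2\kappa(\ell_D(R_{\sigma a})-\ell_D(R_\sigma))}\right]\le2.\tag{6}
$$

*From scores to gains.* Fix $\sigma$ and $a$. Write $R=R_\sigma$ and $g=\log\frac{R+Q_{a,R}}{2R}$, so that $g\ge-\log2$. Let $\tau=1-m\gamma$, which lies in $[1/2,1)$ because $\varepsilon n\ge2m$. The channel $K$ leaves its input unchanged with probability at least $(1-\gamma)^m\ge\tau$. Hence $\mu_DK-\tau\mu_D$ is a nonnegative measure of mass $m\gamma$. By Lemma 4.1(3),

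$$
\ell_D(R_{\sigma a})-\ell_D(R)\ \ge\ \mathbb E_{\mu_DK}[g]\ \ge\ \tau\,G_D(a,R)-m\gamma\log2.
$$

Since $2\kappa m\gamma=1/(2L)\le1/2$, Eq. (6) yields

$$
\mathbb E_R\left[\sum_aw(a\mid R)\,e^{2\tau\kappa G_D(a,R)}\right]\le2\sqrt2<3.
$$

The function $y\mapsto y^{1/(2\tau)}$ is concave because $2\tau\ge1$. Jensen's inequality, applied to the joint law of $(R,a)$, gives Eq. (2). ∎

By Markov's inequality, the following holds with probability at least $1-\beta$:

$$
\sum_aw(a\mid R)\,e^{\kappa G_D(a,R)}\le\frac3\beta.\tag{7}
$$

### C.5 Proof of Lemma 4.2

Let $\psi(t)=\log\mathbb E_R[e^{tf}]$ and $u=\inf_{t>0}(\psi(t)+\rho)/t$. The desired conclusion is equivalent to $\mathbb E_\mu f\le u$. The function $(\psi(t)+\rho)/t$ is continuous on $(0,\infty)$. It tends to $+\infty$ as $t\to0$ and, since $R$ has full support, to $\max f$ as $t\to\infty$.

If the infimum is attained at some $t^*>0$, take $Q=R\,e^{t^*f-\psi(t^*)}$. The hypothesis then reads $t^*\mathbb E_\mu f-\psi(t^*)\le\rho$, which is $\mathbb E_\mu f\le u$. Otherwise $u=\max f$. The conclusion then holds for every $\mu$, and we take $Q=R$. ∎

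### C.6 Proof of Theorem 4.2

Let $\rho=\frac2\kappa\log\frac{6k}\beta$, which is the claimed bound, and write $\mathcal F_R=\{f_{1,R},\dots,f_{k,R}\}$. Use the auditor with $\mathcal A=[k]\times\{\pm1\}$ and uniform weights. For $a=(j,\xi)$, its proposal $Q_{a,R}$ is the distribution that Lemma 4.2 gives for $(R,\xi f_{j,R},\rho)$.

By concavity of the logarithm, $G_D(a,R)\ge\frac12\mathbb E_{\mu_D}[\log(Q_{a,R}/R)]$. On the event in Eq. (7), each term of the sum is at most $3/\beta$, so $G_D(a,R)\le\rho/2$ for every $a$. Hence $\mathbb E_{\mu_D}[\log(Q_{a,R}/R)]\le\rho$ for every $a$. Lemma 4.2, used with both signs, gives $\mathrm D^{\mathcal F_R}_{\rm KL}(\mu_D\|R)\le\rho$. ∎

### C.7 Proof of Theorem 4.3

Let $q=\lceil6/\alpha\rceil\le7/\alpha$. For $R\in\mathcal C$, $j\in[k]$ and $i\in[q]$, let $c_{j,i}=\min\{c:R(T_j\le c)\ge i/q\}$. Let $\mathcal F_R$ consist of the $2kq$ indicators of the events $\{T_j\le c_{j,i}\}$ and $\{T_j<c_{j,i}\}$. Run the mechanism of Theorem 4.2 with confidence parameter $\beta/2$. By Eq. (3), its bound is

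$$
\frac{8mL}{\varepsilon n}\log\frac{24kq}{\beta}\le\frac{\alpha^2}{18}.
$$

By Lemma 2.1, with probability at least $1-\beta/2$, the measures $\mu_D$ and $R$ differ by at most $\alpha/6$ on each of these events.

Fix $j$ and $c$, and put $c_{j,0}=-\infty$. Since $R$ has full support, $c_{j,q}=\max T_j$, so both distribution functions equal one for $c\ge c_{j,q}$. Otherwise $c_{j,i}\le c<c_{j,i+1}$ for some $0\le i<q$. Then $R(T_j\le c)\in[i/q,(i+1)/q]$, and

$$
\frac iq-\frac\alpha6\le\mu_D(T_j\le c_{j,i})\le\mu_D(T_j\le c)\le\mu_D(T_j<c_{j,i+1})\le\frac{i+1}q+\frac\alpha6.
$$

Hence $d_{\mathcal T}(R,\mu_D)\le\alpha/6+1/q\le\alpha/3$.

Next, Lemma B.1(2), Markov's inequality and a union bound show that, with probability at least $1-\beta/2$,

$$
d_{\mathcal T}(\mu_D,P^{\otimes m})\le\sqrt{\frac{\log(6k/\beta)}b}\le\frac\alpha6.
$$

The last step uses $b\ge n/(2m)$ and Eq. (3). So $d_{\mathcal T}(R,P^{\otimes m})\le\alpha/2$ with probability at least $1-\beta$.

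Finally, let $\widehat P$ minimize $d_{\mathcal T}(P'^{\otimes m},R)$ over all distributions $P'$ on $\mathcal X$. The minimum exists by continuity and compactness. This step uses only $R$, so it preserves privacy. Since $P$ is a candidate, the triangle inequality gives $d_{\mathcal T}(\widehat P^{\otimes m},P^{\otimes m})\le\alpha$. ∎

### C.8 Proof of Corollary 4.1

Apply Theorem 4.3 to the coordinates of $T$, and let $\hat\theta_j$ be a median of $T_j$ under the output. When the simulation succeeds, each of the events $\{T_j\le\hat\theta_j\}$ and $\{T_j\ge\hat\theta_j\}$ has $P^{\otimes m}$-probability at least $2/5$. On one of them, $|T_j-\theta_j|\ge|\hat\theta_j-\theta_j|$.

Let $A=\{\|T-\theta\|_p\le r\}$. The intersection of $A$ with that event has probability at least $3/10$. For $p=\infty$, the claim follows because the intersection is nonempty. For finite $p$,

$$
\tfrac3{10}\|\hat\theta-\theta\|_p^p\le\sum_j\mathbb E_{P^{\otimes m}}\big[|T_j-\theta_j|^p\,\mathbf 1_A\big]\le r^p.\qquad∎
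$$

### C.9 Proof of Theorem 5.1

Write $B_j(\theta,u)=\{s\in\Omega:d_j(T_j(s),\theta)\le u\}$. Let

$$
\eta=(2mL)^{1/J},\qquad\phi_i=\eta^{J-i}\log2\quad(0\le i\le J).
$$

Then $\phi_0>mL$, $\phi_{i-1}=\eta\phi_i$ and $\phi_J=\log2$.

*The auditor.* The actions are the triples $a=(j,i,s)\in[k]\times[J]\times\Omega$, with weights $w(a\mid R)=R(s)/(kJ)$. The balls $B_j(T_j(s),u)$, for $u\ge0$, form a finite chain of nonempty sets. Let $A_a$ be the largest one with $R$-mass at most $e^{-\phi_i}$, and set $Q_{a,R}=R(\cdot\mid A_a)$. If there is no such ball, set $Q_{a,R}=R$.

*The decoder.* Draw $R$ by Eq. (1). For each $j$, choose a ball of smallest radius among the balls $B_j(T_j(s),u)$ with $s\in\Omega$ and $R$-mass at least $1/2$. Output its center $\hat\theta_j$. Privacy follows from Theorem 4.1.

For accuracy, assume Eq. (7). Fix $j,\theta,r$ with $\mu_D(B_j(\theta,r))\ge3/4$, and abbreviate $B(u)=B_j(\theta,u)$.

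*Gain of a good action.* Suppose that $a=(j,i,s)$, that $A_a$ exists, and that $A_a\supseteq B(r)$. Then

$$
G_D(a,R)=\mu_D(A_a)\log\Big(1+\frac1{R(A_a)}\Big)-\log2\ \ge\ \tfrac34\log(1+e^{\phi_i})-\log2\ \ge\ \frac{\phi_i}6.\tag{8}
$$

The last inequality holds at $\phi=\log2$ because $3^9\ge2^{14}$. It persists for larger $\phi$, where the derivative of $\frac34\log(1+e^\phi)$ is at least $1/2$.

*Growth of the mass near $\theta$.* Let $u_i=(2^{i+1}-1)r$, so that $u_0=r$ and $u_i=2u_{i-1}+r$. We claim that

$$
R(B(u_i))>e^{-\phi_i}\qquad\text{for }0\le i\le J.\tag{9}
$$

The set $B(r)$ is nonempty, so Lemma 4.1(1) gives the case $i=0$. Suppose that Eq. (9) holds for $i-1$ and fails for $i$. For every $s\in B(u_{i-1})$, the triangle inequality gives

$$
B(r)\ \subseteq\ B_j\big(T_j(s),\,u_{i-1}+r\big)\ \subseteq\ B(u_i).
$$

The middle ball therefore has $R$-mass at most $e^{-\phi_i}$. So $A_{(j,i,s)}$ exists and contains $B(r)$, and Eq. (8) applies. Keeping only these actions in Eq. (7), we obtain

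$$
\frac3\beta\ \ge\ \frac{R(B(u_{i-1}))}{kJ}\,e^{\kappa\phi_i/6}\ \ge\ \frac1{kJ}\,e^{\phi_i(\kappa/6-\eta)}.
$$

By Eq. (4), $\kappa/6-\eta>\log_2(3kJ/\beta)$. Since $\phi_i\ge\log2$, the right side exceeds $3/\beta$. This contradiction proves Eq. (9).

*Decoding.* We now have $R(B(u_J))>1/2$. For any $s\in B(u_J)$, the ball of radius $2u_J$ around $T_j(s)$ contains $B(u_J)$. So the decoder's ball has radius at most $2u_J$. It has mass at least $1/2$ and therefore meets $B(u_J)$. Hence $d_j(\hat\theta_j,\theta)\le3u_J$. The event in Eq. (7) does not depend on $j$, $\theta$ or $r$, so the conclusion holds for all of them at once. ∎

### C.10 Proof of Corollary 5.1

Eq. (4) implies $b\ge25\log_2(3kJ/\beta)$. By Lemma B.1(1) with $u=0.15$, the inequality $\mu_D(d_j(T_j,\theta_j)\le r_j)\ge3/4$ fails with probability at most $e^{-0.045b}\le\beta/k$. Take a union bound over $j$ and apply Theorem 5.1. ∎

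### C.11 Proof of Theorem 6.1 and Corollary 6.1

Apply Lemma B.2 with $h=\lfloor1/(256\alpha^2)\rfloor\ge1/(512\alpha^2)$. For $P\in V$, let $\bar P=(1-\frac1m)\delta_\bot+\frac1mP$. Let $T_j(s)$ be the value of $f_j$ at the first entry of $s$ different from $\bot$, and let it be $0$ if there is none. Then

$$
\bar P^{\otimes m}(T_j=1)=\Big(1-\big(1-\tfrac1m\big)^m\Big)\,\mathbb E_Pf_j.
$$

The prefactor exceeds $1/2$. So for distinct $P,P'\in V$ we have $d_{\mathcal T}(\bar P^{\otimes m},\bar P'^{\otimes m})>1/(8\sqrt h)\ge2\alpha$, and the events of successful simulation are disjoint. Lemma B.3 with $\tau=1/m$ gives $3\varepsilon n/m\ge h\log k\log N/256$. This proves the theorem.

For the corollary, take $n=\lceil2000\,m\log N\log k/(\varepsilon\alpha^2)\rceil$. The assumptions give $2m\le\varepsilon n\le4000N^2\le N^3$, so $L\le4\log N$. They also give $1/\alpha\le k$, so $\log(504k/\alpha)\le3\log k$. Since $144\cdot4\cdot3\le2000$, Eq. (3) holds with $\beta=1/3$, and Theorem 4.3 gives the upper bound. ∎

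### C.12 Proof of Proposition 6.1

Equip $\mathcal X$ with the discrete metric. Let $T(s)$ be the first entry of $s$ different from $\bot$, and let it be $\bot$ if there is none. For $x\ne\bot$, let $P_x=(1-\frac3m)\delta_\bot+\frac3m\delta_x$. Then $P_x^{\otimes m}(T=x)\ge1-e^{-3}>9/10$. Taking $\theta=x$ and $r=0$, the private estimator must output $x$ with probability at least $2/3$. Lemma B.3 with $\tau=3/m$ and $|V|=N-1$ gives the bound. ∎
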